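# FINITE SAMPLE BOUNDS FOR RUBIN'S VARIANCE ESTIMATOR WHEN AN ARBITRARY IMPUTATION ALGORITHM IS FITTED TO SUBSAMPLES

Claude

*Autonomous unpublished manuscript*

Rubin's variance estimator is studied for independent records, with no model for the data or for the nonresponse. Each imputation may use any algorithm, provided that it is fitted to a random subsample containing each record with probability at most $p<1$. The analyst may use any square integrable statistic, with a variance estimator that is conservative for independent data, such as the jackknife. We prove that, for every sample size and every number of imputations, the variance of the multiple imputation estimator is at most $(1+p)/(1-p)$ times the expectation of Rubin's estimator. The best constant is found for each number of imputations. For half-samples, tripling Rubin's estimator always suffices and doubling does not. These bounds do not control the bias of the point estimator. Related results are given for Bayesian imputation of contingency tables and for intervals.

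*AMS subject classifications.* Primary 62D10; secondary 62G09.

*Key words and phrases.* Jackknife, maximal correlation, misspecification, multiple imputation, uncongeniality.

**1. Introduction.** In multiple imputation [Rubin (1987)], an imputer completes a data set several times, and an analyst applies a complete sample procedure to each version. A single formula combines the results, whatever the two parties have done.

Let $X_i$ be everything recorded for unit $i$, including its response indicators, and write $X=(X_1,\ldots,X_n)$ with $n\ge2$. We assume throughout that $X_1,\ldots,X_n$ are independent. They need not be identically distributed, and a unit may be a cluster. An imputation turns $X$ into completed records $Z=(Z_1,\ldots,Z_n)$. From these the analyst computes a point estimator $T=T(Z)$ and a variance estimator $V=V(Z)\ge0$. If $(T_k,V_k)$, $k=1,\ldots,M$, come from $M\ge2$ imputations, the combined estimators are

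$$\hat\theta_M=M^{-1}\sum_{k=1}^MT_k,\qquad \hat V_M=W_M+(1+M^{-1})B_M, \tag{1}$$

where

$$W_M=M^{-1}\sum_{k=1}^MV_k,\qquad B_M=(M-1)^{-1}\sum_{k=1}^M(T_k-\hat\theta_M)^2 .$$

Schenker and Welsh (1988) justified Rubin's estimator $\hat V_M$ asymptotically in the normal linear model. Kim (2004) found its exact bias in that model. He removed the bias by adding two degrees of freedom to the draw of the error variance, leaving formula (1) unchanged. Kim (2002) made a similar correction in the cell mean model. These exact results concern linear estimators, one incomplete variable and a correct imputation model. They also need the analysis to be congenial to that model in the sense of Meng (1994).

Without these conditions, $\hat V_M$ can be biased even in the limit; see Robins and Wang (2000), Kim, Brick, Fuller and Kalton (2006) and Yang and Kim (2016). One response is to replace (1) by a sandwich estimator [Robins and Wang (2000); Yu, D'Agostino McGowan and Williamson (2026)]. Another is to bootstrap the whole procedure [Bartlett and Hughes (2020)]. The result closest to ours is due to Xie and Meng (2017). They showed that $2\hat V_M$ is asymptotically conservative under uncongeniality, assuming regular estimating equations and valid models for both parties. Their theorem does not give a bound at a fixed $n$, and it does not cover a misspecified or irregular imputer.

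We follow Kim (2004) in keeping formula (1) and asking what the imputer's draw can guarantee. Consider the following method.

[S1] Independently of $X$, draw a subset $A\subset\{1,\ldots,n\}$ and an auxiliary random element $\xi$, with $P(i\in A)\le p<1$ for all $i$. The element $\xi$ contains all random numbers to be used, including any bootstrap multiplicities.

[S2] Fit an imputation algorithm using only $G=(A,(X_i)_{i\in A},\xi)$.

[S3] Apply the fitted algorithm to each of the $n$ records. That is, set $Z_i=I_i(X_i,G)$, where the $I_i$ are arbitrary measurable functions.

[S4] Obtain $M$ completed data sets from $M$ independent copies of $(A,\xi)$.

The bootstrap EM method of Honaker and King (2010) has this form. So do chained equations, predictive mean matching, random forests and neural networks, when all fitting, tuning and selection of donors is confined to $A$. The choice $p=1/2$ is natural. For an asymptotically linear estimator, the half-sample value varies about the full sample value with asymptotically the full sample variance, as a posterior draw does.

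We show that under [S1]–[S4], for any analysis whose variance estimator is conservative for independent data,

$$\operatorname{Var}(\hat\theta_M)\le\frac{1+p}{1-p}\,E(\hat V_M). \tag{2}$$

The missing data pattern is arbitrary and the nonresponse need not be ignorable. Neither the algorithm nor the statistic need be smooth or consistent. We know of no earlier finite sample guarantee for (1) that is free of an imputation model.

Section 2 gives the inequality behind (2) and shows that it is the only constraint linking $E(W_M)$, $E(B_M)$ and the true variance. Section 3 gives two cases in which doubling is enough, up to a factor $\{n/(n-1)\}^2$ in one of them. Section 4 treats Bayesian imputation without subsampling, and Section 5 treats intervals. Section 6 discusses the scope of the results.

**2. Finite sample properties.** Let $E_*$, $\operatorname{Var}_*$ and $\operatorname{Cov}_*$ denote moments of one imputation given $X$. We assume that $E(T^2)<\infty$, and we put

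$$\hat\theta_\infty=E_*(T),\qquad W_\infty=E_*(V),\qquad B_\infty=\operatorname{Var}_*(T).$$

If the imputations are independent and identically distributed given $X$, then $E_*(W_M)=W_\infty$, $E_*(B_M)=B_\infty$ and

$$\operatorname{Var}(\hat\theta_M)=\operatorname{Var}(\hat\theta_\infty)+M^{-1}E(B_M). \tag{3}$$

Our condition on the analyst refers to complete data only.

(C) $\operatorname{Var}_Q(T)\le E_Q(V)$ for every product distribution $Q$ of $(Z_1,\ldots,Z_n)$ such that $E_Q(T^2)<\infty$.

Every statistic has a variance estimator satisfying (C). Let $T_{-i}$ be any function of the records other than $Z_i$, usually the same statistic with that record deleted. The inequality of Efron and Stein (1981) and Steele (1986) states that, for independent records, $\operatorname{Var}(T)\le\sum_iE(T-T_{-i})^2$. Hence (C) holds for the jackknife estimator

$$V=\sum_{i=1}^n d_i^2,\qquad d_i=T-T_{-i}. \tag{4}$$

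For a linear estimator $T=\sum_i\phi_i(Z_i)$, a direct calculation shows that (C) also holds for

$$V=\frac n{n-1}\sum_{i=1}^n\{\phi_i(Z_i)-T/n\}^2. \tag{5}$$

For the sample mean, (5) is the usual $s^2/n$.

The first lemma limits how much the fitted algorithm can know about the sample. It is a standard consequence of the decomposition of Hoeffding (1948); compare Dembo, Kagan and Shepp (2001).

LEMMA 2.1. *Under* [S1]–[S2], *every square integrable function $f$ of $X$ satisfies* $\operatorname{Var}\{E(f\mid G)\}\le p\operatorname{Var}(f)$.

The proof is in Appendix A.

Rubin's two components can be read as conditional variances of the same variable $T$. The between component estimates the variance of $T$ given $X$. Given $G$, the completed records are independent, so under (C) the within component conservatively estimates the variance of $T$ given $G$. By Lemma 2.1, a variable that is nearly determined both by $X$ and by $G$ must be nearly constant. The main theorem is the exact form of this observation.

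THEOREM 2.1. *Let the records be independent, let the imputations follow* [S1]–[S4], *and let* (C) *hold. Then*

$$\{(1-p)\operatorname{Var}(\hat\theta_\infty)\}^{1/2}\le\{E(W_M)\}^{1/2}+\{pE(B_M)\}^{1/2}. \tag{6}$$

*Consequently,* (2) *holds for all $n\ge2$ and $M\ge2$.*

The proof is in Appendix A. If $T$ is a vector and (C) holds for each linear combination, then (2) holds in the ordering of nonnegative definite matrices.

The converse holds at every sample size, even for the simplest analysis.

THEOREM 2.2. *Fix $n\ge2$, $M\ge2$ and any distribution of $A$ such that $P(i\in A)=p\in(0,1)$ for all $i$. Let $v,w,b\ge0$ satisfy $\{(1-p)v\}^{1/2}\le w^{1/2}+(pb)^{1/2}$. Then there are independent and identically distributed records, and a method of the form* [S1]–[S4], *for which the sample mean with $V=s^2/n$ gives*

$$\operatorname{Var}(\hat\theta_\infty)=v,\qquad E(W_M)=w,\qquad E(B_M)=b .$$

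The two theorems determine all linear combining rules that are always conservative.

COROLLARY 2.1. *Let $0<p<1$. The expectation of $c_1W_M+c_2B_M$ is at least $\operatorname{Var}(\hat\theta_M)$ in all cases covered by Theorem* 2.1 *if and only if*

$$c_1>0,\qquad c_2>M^{-1},\qquad \frac1{c_1}+\frac p{c_2-M^{-1}}\le1-p. \tag{7}$$

*In particular, the smallest constant that can replace $(1+p)/(1-p)$ in* (2) *is the larger root $C$ of*

$$(1-p)(M+1)C^2-\{(1+p)M+2-p\}C+1=0. \tag{8}$$

Both results are proved in Appendix B.

TABLE 1
*Smallest multiple of Rubin's estimator that is always conservative, from* (8)

| $p$ | $M=2$ | $M=5$ | $M=20$ | $M=\infty$ |
|---|---|---|---|---|
| $1/10$ | 1.213 | 1.218 | 1.221 | $11/9$ |
| $1/3$ | 1.904 | 1.955 | 1.988 | $2$ |
| $1/2$ | 2.758 | 2.884 | 2.968 | $3$ |
| $1-e^{-1}$ | 3.969 | 4.209 | 4.373 | $2e-1$ |

For the ordinary bootstrap, $p=1-(1-n^{-1})^n$, and the last row of Table 1 gives the limit as $n\to\infty$. The constant decreases to one with $p$. This has a cost, since a smaller training set usually increases $B_M$.

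One may condition on the response indicators and on fully observed covariates, as Kim (2004) does. The records remain independent. The distribution of $A$ may then depend on these quantities, and the results hold for conditional moments. In this form Theorem 2.1 covers the approximate Bayesian bootstrap of Rubin and Schenker (1986), provided that each cell has at least two respondents.

**3. A modification.** For half-samples our constant tends to three, whereas the constant of Xie and Meng (2017) is two. The algorithm that attains equality in (6) treats its training records differently from the others, and so deflates the within variance. We show that doubling is recovered when this effect is removed.

LEMMA 3.1. *Let $w_1,\ldots,w_n$ be nonnegative functions of $X$ and of the random draws for one imputation. Suppose that $E_*(w_i)=1$, that $E_*(w_i^2)<\infty$, and that $E_*(w_iT_{-i})$ exists and does not depend on $X_i$. Let $\kappa$ be the largest eigenvalue of the matrix $[\operatorname{Cov}_*(w_i,w_j)]$. Then*

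$$\operatorname{Var}(\hat\theta_\infty)\le E\sum_{i=1}^n\Delta_i^2,\qquad \Delta_i=E_*(w_id_i)-\operatorname{Cov}_*(w_i,T), \tag{9}$$

*and*

$$\sum_{i=1}^n\{\operatorname{Cov}_*(w_i,T)\}^2\le\kappa B_\infty. \tag{10}$$

The weight $w_i$ removes record $i$ from the imputer's fit. Under [S1]–[S3] we may take $w_i=1(i\notin A)/P(i\notin A)$. This is the jackknife-after-bootstrap device of Efron (1992). Bounds like (10) appear in work on bagging by Efron (2014) and by Soloff, Barber and Willett (2024).

Suppose that the imputer releases the set $A$ with each completed data set. The analyst can then restrict the jackknife to the records that were not used for fitting:

$$V^\circ=\sum_{i\notin A}d_i^2/P(i\notin A).$$

Let $W_M^\circ$ and $\hat V_M^\circ$ be computed with $V^\circ$ in place of $V$. The point estimator is unchanged.

THEOREM 3.1. *Let the records be independent and let the imputations follow* [S1]–[S4], *with the records entering $A$ independently with probability $p$. Then, for any statistic,*

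$$\{\operatorname{Var}(\hat\theta_\infty)\}^{1/2}\le\{E(W^\circ_M)\}^{1/2}+\Big\{\frac p{1-p}E(B_M)\Big\}^{1/2}, \tag{11}$$

*and* $\operatorname{Var}(\hat\theta_M)\le(1-p)^{-1}E(\hat V^\circ_M)$.

For linear estimators, the set $A$ need not be released if no record helps to impute itself.

THEOREM 3.2. *In addition to the assumptions of Theorem* 3.1, *suppose that, given $X$, each $Z_i$ is independent of the event $\{i\in A\}$. Let $T$ be linear and let $V$ be given by* (5). *Then*

$$\operatorname{Var}(\hat\theta_M)\le\Big(\frac n{n-1}\Big)^2\frac1{1-p}\,E(\hat V_M). \tag{12}$$

The results of this section are proved in Appendix C.

The extra assumption holds when one variable is incomplete and an arbitrary regression method is fitted to the respondents in $A$. Respondents are then never imputed, and nonrespondents never enter the fit. This is the missing data pattern of Kim (2004). For that pattern and $p=1/2$, (12) is a finite sample doubling rule with no regression model.

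**4. Extensions.** We now ask whether ordinary Bayesian imputation, which uses all of the records, has a comparable guarantee.

For the normal linear model it does not, even if the mean function is correct. Take two groups with separate means, both equal to zero, and normal errors. The first group has unit error variance, two respondents and $N$ nonrespondents. The second has error variance $1/N$ and consists of $N$ respondents. Impute under a common variance, with $\sigma^{*2}$ drawn on $N$ degrees of freedom as in Schenker and Welsh (1988), or on $N+2$ as in Kim (2004). Let $T$ be the overall mean, with $V=s^2/n$.

The expected residual sum of squares is at most two, so $E(\sigma^{*2})=O(N^{-1})$ and

$$E(B_M)=n^{-2}(N^2/2+N)E(\sigma^{*2})=O(N^{-1}).$$

The completed values have bounded second moments, so $E(W_M)=O(N^{-1})$. However, $\hat\theta_\infty$ gives weight at least $1/2$ to the mean of the first two respondents. Thus $\operatorname{Var}(\hat\theta_M)\ge1/8$, and no constant multiple of $\hat V_M$ is conservative.

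The saturated model for categorical data [Schafer (1997)] behaves differently. Let each complete record be one of $K$ cells. Let $X_i\subset\{1,\ldots,K\}$ be the nonempty set of cells compatible with what was observed. For each imputation, independently draw cell probabilities $\psi$ from the density proportional to

$$\prod_{c=1}^K\psi_c^{a-1}\prod_{i=1}^n\sum_{c\in X_i}\psi_c. \tag{13}$$

Then draw each $Z_i$ from $X_i$, independently, with probabilities proportional to $\psi_c$. Let $n_c$ be the number of records with $X_i=\{c\}$, and put

$$m=\max(1,\min_cn_c),\qquad \Lambda=1+\frac1{a+m-2},\qquad \Gamma=\Lambda\big\{(1+a/m)^{1/2}+m^{-1/2}\big\}^2 .$$

THEOREM 4.1. *Let $X_1,\ldots,X_n$ be independent with arbitrary distributions. Let the imputations be drawn from* (13) *with $a>1$, and let $V$ be the jackknife estimator* (4).

(i) *For any statistic,*

$$\operatorname{Var}(\hat\theta_M)\le E(2\Lambda\hat V_M)\le\frac{2a}{a-1}E(\hat V_M).$$

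(ii) *Suppose that $T$ is symmetric in the records, and that every $T_{-i}$ is the same symmetric function of the remaining $n-1$ records. Then*

$$\operatorname{Var}(\hat\theta_M)\le E(\Gamma\hat V_M).$$

The proof is in Appendix D.

The factor $\Gamma$ is observable, and it equals $1+O(m^{-1/2})$ for fixed $a$. When every cell has many complete records, Rubin's estimator therefore needs almost no inflation. This holds uniformly over symmetric statistics, nonmonotone patterns and response mechanisms, whether or not the mechanism is ignorable.

**5. Interval estimation.** A bound on $E(\hat V_M)$ does not give coverage, because $\hat V_M$ may be small in most samples; compare Bahadur and Savage (1956). Coverage can be obtained from disjoint training sets. The construction adapts the convex hull method of Kuchibhotla, Balakrishnan and Wasserman (2024). Their method uses independent estimates, whereas here every completed data set contains all $n$ records.

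Partition the units into fixed sets $A_1,\ldots,A_M$. Carry out [S2]–[S3] with $G_k=(A_k,(X_i)_{i\in A_k},\xi_k)$, where the $\xi_k$ are independent of each other and of $X$. Suppose that the analyst has a measurable parameter $\theta(Q)$ and confidence limits $L(Z)$ and $U(Z)$ such that

$$Q\{L>\theta(Q)\}\le\alpha/2,\qquad Q\{U<\theta(Q)\}\le\alpha/2 \tag{14}$$

for every product distribution $Q$. An example is the interval of Hoeffding (1963) for the average mean of bounded variables.

Let $Q_k$ be the distribution of the $k$th completed data set given $G_k$. Then $\theta_k=\theta(Q_k)$ is the quantity that the analyst estimates from that data set. Denote the corresponding limits by $L_k$ and $U_k$.

THEOREM 5.1. *Let the records be independent, let* (14) *hold, and let $\theta_0$ be a median of each $\theta_k$. If $S$ is binomial with parameters $M$ and $1/2$, then*

$$P\Big\{\theta_0\notin[\min_kL_k,\max_kU_k]\Big\}\le\inf_{t>0}\frac{M\alpha/2+2E(t-S)_+}{t}. \tag{15}$$

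The proof is in Appendix E.

A common median exists whenever the $\theta_k$ are identically distributed. It is the population value only if the imputation is median unbiased. For $M=10$, the choice $t=2$ bounds (15) by $2.5\alpha+12/1024$. Thus the convex hull of ten 98.5% intervals covers $\theta_0$ with probability at least 95%, for any imputation algorithm and any sample size.

**6. Discussion.** Rubin's formula is usually derived by treating the imputations as draws from a correct posterior distribution. Theorem 2.1 gives it a justification that does not use that interpretation. If each record has probability at least $1-p$ of being left out of the fit, then under (C) the expected within and between variances control the sampling variance. The imputer can secure this property without knowing which analyses will be run.

The guarantee has limits. It concerns variation about $E(\hat\theta_M)$. A poor algorithm or nonignorable nonresponse can place that mean far from the population value, and fitting to a subsample may increase the bias. The bound is also one-sided, and the multiples in Table 1 are wasteful when the imputation model is correct and congenial. Finally, chained equations that refit on all records, or on a new bootstrap sample at every iteration, do not in general satisfy [S1] with a useful $p$. One subsample must be kept for the whole of each chain.

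## APPENDIX A

PROOF OF LEMMA 2.1. Let $E(f)=0$. The Hoeffding decomposition is $f=\sum_{J\ne\emptyset}f_J$. Here $f_J$ depends only on $(X_i)_{i\in J}$, the terms are orthogonal, and $f_J$ integrates to zero over any one of its arguments. Since $(A,\xi)$ is independent of $X$, we have $E(f\mid G)=\sum_{J\subset A}f_J$. Therefore

$$E\{E(f\mid G)^2\}=\sum_{J\neq\emptyset}P(J\subset A)E(f_J^2)\le pE(f^2).\qquad\square$$

PROOF OF THEOREM 2.1. Write $w=E(W_M)$ and $b=E(B_M)$, and use the norm and inner product of $L^2$. We may assume that $E(T)=0$, that $w<\infty$, and that $f=\hat\theta_\infty$ is not zero.

Given $G$, the records $Z_i$ with $i\in A$ are constant. The others are functions of distinct independent variables $X_i$. The conditional distribution of $Z$ is therefore a product, and (C) gives

$$\|T-E(T\mid G)\|^2=E\{\operatorname{Var}(T\mid G)\}\le w. \tag{A.1}$$

Put $e=T-f$. Then $\|e\|^2=b$ and $\langle f,e\rangle=0$.

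Let $h=f-E(f\mid G)$ and $\rho=\|E(f\mid G)\|/\|f\|$. Lemma 2.1 gives $\rho^2\le p$. Also,

$$\langle h,f\rangle=\|h\|^2=(1-\rho^2)\|f\|^2>0,\qquad \|h-(1-\rho^2)f\|=\rho\|h\|. \tag{A.2}$$

Since $h$ is orthogonal to every square integrable function of $G$, and $f$ is orthogonal to $e$,

$$\|h\|^2=\langle h,T\rangle-\langle h,e\rangle=\langle h,T-E(T\mid G)\rangle-\langle h-(1-\rho^2)f,e\rangle .$$

By (A.1), (A.2) and the Cauchy–Schwarz inequality, the right side is at most $\|h\|(w^{1/2}+\rho b^{1/2})$. Dividing by $\|h\|$ gives

$$(1-\rho^2)^{1/2}\|f\|\le w^{1/2}+\rho b^{1/2}.$$

Because $\rho^2\le p$, this proves (6).

Finally, $\{w^{1/2}+(pb)^{1/2}\}^2\le(1+p)(w+b)$. By (3),

$$\operatorname{Var}(\hat\theta_M)\le\frac{1+p}{1-p}(w+b)+\frac bM\le\frac{1+p}{1-p}E(\hat V_M).\qquad\square$$

## APPENDIX B

PROOF OF THEOREM 2.2. Let each record contain an observed auxiliary variable $\varepsilon_i$ and a missing outcome. The $\varepsilon_i$ are independent standard normal variables. Write $\delta_i=1(i\in A)$. For constants $g,u\ge0$, impute the outcome by

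$$Y_i^*=g(1-\delta_i)\varepsilon_i+(g+u)n^{-1}\sum_{j=1}^n\delta_j\varepsilon_j. \tag{B.1}$$

This has the form [S3]. The sample mean is $T=n^{-1}\sum_i(g+u\delta_i)\varepsilon_i$, so

$$\operatorname{Var}(\hat\theta_\infty)=(g+up)^2/n,\qquad E(B_M)=u^2p(1-p)/n .$$

The second term of (B.1) is the same for all units and does not affect $s^2$. The first terms are uncorrelated, with mean zero and variance $g^2(1-p)$. Hence $E(W_M)=g^2(1-p)/n$. These three values give equality in (6).

Given $(v,w,b)$, choose $\tau\in[0,1]$ such that $(v,\tau w,\tau b)$ gives equality in (6). Choose $g$ and $u$ so that $E(W_M)=\tau w$ and $E(B_M)=\tau b$. Then $\operatorname{Var}(\hat\theta_\infty)=v$.

Now add $\zeta+o_i$ to $Y_i^*$. Here $\zeta$ is a component of $\xi$, independent of $A$, with mean zero and variance $(1-\tau)b$. The $o_i$ are constants with $\sum_io_i=0$ and $\sum_io_i^2=n(n-1)(1-\tau)w$. This leaves $\hat\theta_\infty$ unchanged and raises the two expectations to $w$ and $b$. $\square$

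The absence of respondents is not needed for the limiting constant. Suppose that $r$ units respond with outcome zero. Apply (B.1) to the other $n'=n-r$ units, with the sum restricted to them and $n'$ in place of $n$. Then $n^2\operatorname{Var}(\hat\theta_\infty)=n'(g+up)^2$ and $n^2E(B_M)=n'u^2p(1-p)$. Also $n^2E(W_M)\le n'g^2(1-p)+O(1)$. The ratio of the two sides of (6) thus tends to one as $n'\to\infty$, at any response rate.

PROOF OF COROLLARY 2.1. By (3) and Theorems 2.1 and 2.2, the rule is always conservative if and only if

$$(x+p^{1/2}y)^2\le(1-p)\{c_1x^2+(c_2-M^{-1})y^2\}\quad\text{for all }x,y\ge0 .$$

Both coefficients in braces must be positive. The supremum of the left side divided by the expression in braces is then $1/c_1+p/(c_2-M^{-1})$, by the Cauchy–Schwarz inequality. This proves (7).

Set $c_1=C$ and $c_2=C(1+M^{-1})$. The left side of the last inequality in (7) decreases from infinity to zero on $C>1/(M+1)$. Equality is equivalent to (8). The quadratic in (8) is negative at $C=1/(M+1)$, so the required value is its larger root. $\square$

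## APPENDIX C

PROOF OF LEMMA 3.1. Since $E_*(w_i)=1$,

$$\Delta_i=\hat\theta_\infty-E_*(w_iT_{-i}). \tag{C.1}$$

The last term does not depend on $X_i$. Thus (9) is the Efron–Stein inequality applied to $\hat\theta_\infty$ as a function of $X$.

For any unit vector $(u_1,\ldots,u_n)$,

$$\sum_iu_i\operatorname{Cov}_*(w_i,T)\le\Big\{\operatorname{Var}_*\Big(\sum_iu_iw_i\Big)B_\infty\Big\}^{1/2}\le(\kappa B_\infty)^{1/2}.$$

Maximizing over the unit vector gives (10). $\square$

PROOF OF THEOREM 3.1. We may assume that $E(V^\circ)<\infty$. Take $w_i=1(i\notin A)/(1-p)$. When $i\notin A$, neither $G$ nor any $Z_j$ with $j\ne i$ involves $X_i$. Hence Lemma 3.1 applies. The weights are independent, so $\kappa=p/(1-p)$.

By Jensen's inequality,

$$\sum_i\{E_*(w_id_i)\}^2\le\sum_iE_*(w_id_i^2)=E_*(V^\circ).$$

Combining this with (9), (10) and the triangle inequality gives (11). The square of the right side of (11) is at most $(1+\kappa)\{E(W_M^\circ)+E(B_M)\}$. Since $1+\kappa=(1-p)^{-1}$, the last assertion follows from (3). $\square$

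PROOF OF THEOREM 3.2. We may assume that $E(V)<\infty$. Use the same weights, write $\phi_i=\phi_i(Z_i)$, and take $T_{-i}=n(T-\phi_i)/(n-1)$. The extra assumption gives $E_*(w_i\phi_i)=E_*(\phi_i)$. By (C.1),

$$\Delta_i=\frac n{n-1}\{E_*(\phi_i-T/n)-\operatorname{Cov}_*(w_i,T)\}.$$

Jensen's inequality and (5) give $\sum_i\{E_*(\phi_i-T/n)\}^2\le W_\infty$. By (9) and (10),

$$\{\operatorname{Var}(\hat\theta_\infty)\}^{1/2}\le\frac n{n-1}\big[\{E(W_M)\}^{1/2}+\{\kappa E(B_M)\}^{1/2}\big].$$

Now (12) follows as in the preceding proof. $\square$

## APPENDIX D

We use the following inequality of Brascamp and Lieb (1976). Let $e^{-\Psi}$ be a probability density on an open convex set, where $\Psi$ is twice continuously differentiable with positive definite Hessian. Then every continuously differentiable, square integrable $F$ satisfies

$$\operatorname{Var}(F)\le E\{\nabla F'(\nabla^2\Psi)^{-1}\nabla F\}. \tag{D.1}$$

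The weights below are the usual Bayesian case deletion weights [Gelfand, Dey and Chang (1992)]. An asymptotic theory for their infinitesimal version is given by Giordano and Broderick (2023).

PROOF OF THEOREM 4.1. Fix $X$. For $\gamma\in(0,\infty)^K$, write $\gamma(X_i)=\sum_{c\in X_i}\gamma_c$. Give $(\gamma,Z)$ the joint density proportional to

$$\prod_c\gamma_c^{a-1}e^{-\gamma_c}\prod_i\gamma_{Z_i}1(Z_i\in X_i).$$

Then $\gamma/\sum_c\gamma_c$ has density (13). Given $\gamma$, the $Z_i$ are independent, with probabilities $q_{ic}=\gamma_c1(c\in X_i)/\gamma(X_i)$. Thus $Z$ has the imputation distribution. Given $Z$, the $\gamma_c$ are independent gamma variables with shapes $a+N_c$, where $N_c$ is the completed count of cell $c$.

Put $w_i=\gamma(X_i)^{-1}/E_*\{\gamma(X_i)^{-1}\}$. After weighting by $w_i$ and summing over $Z_i$, the distribution of $(\gamma,(Z_j)_{j\ne i})$ does not involve $X_i$. Also $E_*(w_i^2)<\infty$, because $\gamma(X_i)^{-1}\gamma_c^{a-1}\le\gamma_c^{a-2}$ for $c\in X_i$, and $a>1$. Hence Lemma 3.1 applies.

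*Moments of the weights.* Let $e^{-\Psi}$ be the marginal density of $\gamma$. For $v\in\mathbb R^K$, put $\ell_i(v)=\sum_cq_{ic}v_c/\gamma_c$. Differentiation gives

$$v'\nabla^2\Psi\,v=(a-1)\sum_c(v_c/\gamma_c)^2+\sum_j\ell_j(v)^2,\qquad v'\nabla w_i=-w_i\ell_i(v). \tag{D.2}$$

We claim that

$$v'\nabla^2\Psi\,v\ge(a-1+m)\ell_i(v)^2. \tag{D.3}$$

If $X_i=\{c\}$, the left side is at least $(a-1+n_c)\ell_i(v)^2$, and $n_c\ge m$. Otherwise, keep in the sum over $j$ only record $i$ and the complete records. Since $\ell_i(v)^2\le\sum_c(v_c/\gamma_c)^2$, the left side is at least $(a+\min_cn_c)\ell_i(v)^2$. This proves (D.3).

By (D.1)–(D.3), $E_*(w_i^2)-1\le E_*(w_i^2)/(a-1+m)$. Therefore $E_*(w_i^2)\le\Lambda$.

Let $(u_1,\ldots,u_n)$ be a unit vector and let $F=\sum_iu_iw_i$. By (D.2) and the Cauchy–Schwarz inequality,

$$(v'\nabla F)^2\le\Big(\sum_iu_i^2w_i^2\Big)\,v'\nabla^2\Psi\,v .$$

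A second use of (D.1) gives

$$\operatorname{Var}_*(F)\le\sum_iu_i^2E_*(w_i^2)\le\Lambda. \tag{D.4}$$

In particular, $\kappa\le\Lambda$.

*Proof of* (i). We have $\sum_i\{E_*(w_id_i)\}^2\le\Lambda W_\infty$. Together with (10), this yields

$$\sum_i\Delta_i^2\le\Lambda(W_\infty^{1/2}+B_\infty^{1/2})^2\le2\Lambda(W_\infty+B_\infty).$$

The factor $\Lambda$ is a function of $X$, with $1\le\Lambda\le a/(a-1)$. Now (9) and (3) give (i).

*Proof of* (ii). By symmetry, $d_i=D_{Z_i}$, where $D_c$ depends only on the completed counts. Set $D_c=0$ if $N_c=0$. Then $V=\sum_cN_cD_c^2$. Every nonzero $N_c$ is at least $m$, so

$$\sum_cD_c^2\le V/m. \tag{D.5}$$

Define $H=\sum_cD_c(\gamma_c-a-N_c)$. Given $Z$, it has mean zero and variance $\sum_c(a+N_c)D_c^2$. Hence

$$\operatorname{Var}_*(T+H)\le B_\infty+(1+a/m)W_\infty. \tag{D.6}$$

Integrate by parts against the gamma density. The boundary terms vanish because $a+N_c>1$, and we obtain

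$$E_*\{(\gamma_c-a-N_c)F\mid Z\}=E_*\Big(\gamma_c\frac{\partial F}{\partial\gamma_c}\,\Big|\,Z\Big)=-E_*\Big(\sum_iu_iw_iq_{ic}\,\Big|\,Z\Big).$$

Put $\eta_c=\sum_iu_iw_i\{1(Z_i=c)-q_{ic}\}$. The last display and the definition of $\Delta_i$ give

$$\sum_iu_i\Delta_i=-\operatorname{Cov}_*(F,T+H)+E_*\sum_cD_c\eta_c. \tag{D.7}$$

Given $\gamma$, the summands of $\eta_c$ are independent with mean zero. Therefore

$$E_*\sum_c\eta_c^2=E_*\sum_iu_i^2w_i^2\sum_cq_{ic}(1-q_{ic})\le\Lambda .$$

Apply the Cauchy–Schwarz inequality to both terms of (D.7), using (D.4)–(D.6):

$$\sum_iu_i\Delta_i\le\Lambda^{1/2}\big[\{B_\infty+(1+a/m)W_\infty\}^{1/2}+(W_\infty/m)^{1/2}\big]\le\{\Gamma(W_\infty+B_\infty)\}^{1/2}.$$

Maximizing over the unit vector gives $\sum_i\Delta_i^2\le\Gamma(W_\infty+B_\infty)$. Since $\Gamma\ge1$ is a function of $X$, (9) and (3) give (ii). $\square$

## APPENDIX E

PROOF OF THEOREM 5.1. The $G_k$ are independent, and $P(\theta_k\le\theta_0)\ge1/2$. Using independent auxiliary coins, choose events $F_k\subset\{\theta_k\le\theta_0\}$ of probability exactly $1/2$, each determined by $G_k$ and its own coin. Then $S=\sum_k1(F_k)$ is binomial with parameters $M$ and $1/2$.

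Each $Q_k$ is a product distribution, so (14) gives $P(F_k,\ L_k>\theta_k)\le\alpha/4$. Let $D=\{\min_kL_k>\theta_0\}$. On $D\cap F_k$ we have $L_k>\theta_k$. Summing over $k$ gives $E\{S\,1(D)\}\le M\alpha/4$.

For every $t>0$, we have $t\,1(D)\le S\,1(D)+(t-S)_+$. Hence

$$P(D)\le\{M\alpha/4+E(t-S)_+\}/t .$$

The same argument applies to $\{\max_kU_k<\theta_0\}$. Adding the two bounds proves (15). $\square$

## REFERENCES

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* **27** 1115–1122.

Bartlett, J. W. and Hughes, R. A. (2020). Bootstrap inference for multiple imputation under uncongeniality and misspecification. *Stat. Methods Med. Res.* **29** 3533–3546.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.* **22** 366–389.

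Dembo, A., Kagan, A. and Shepp, L. A. (2001). Remarks on the maximum correlation coefficient. *Bernoulli* **7** 343–350.

Efron, B. (1992). Jackknife-after-bootstrap standard errors and influence functions (with discussion). *J. Roy. Statist. Soc. Ser. B* **54** 83–127.

Efron, B. (2014). Estimation and accuracy after model selection. *J. Amer. Statist. Assoc.* **109** 991–1007.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Ann. Statist.* **9** 586–596.

Gelfand, A. E., Dey, D. K. and Chang, H. (1992). Model determination using predictive distributions with implementation via sampling-based methods. In *Bayesian Statistics 4* 147–167. Oxford Univ. Press.

Giordano, R. and Broderick, T. (2023). The Bayesian infinitesimal jackknife for variance. arXiv:2305.06466.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* **19** 293–325.

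Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

Honaker, J. and King, G. (2010). What to do about missing values in time-series cross-section data. *Amer. J. Political Sci.* **54** 561–581.

Kim, J. K. (2002). A note on approximate Bayesian bootstrap imputation. *Biometrika* **89** 470–477.

Kim, J. K. (2004). Finite sample properties of multiple imputation estimators. *Ann. Statist.* **32** 766–783.

Kim, J. K., Brick, J. M., Fuller, W. A. and Kalton, G. (2006). On the bias of the multiple-imputation variance estimator in survey sampling. *J. R. Stat. Soc. Ser. B* **68** 509–521.

Kuchibhotla, A. K., Balakrishnan, S. and Wasserman, L. (2024). The HulC: Confidence regions from convex hulls. *J. R. Stat. Soc. Ser. B* **86** 586–622.

Meng, X.-L. (1994). Multiple-imputation inferences with uncongenial sources of input. *Statist. Sci.* **9** 538–558.

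Robins, J. M. and Wang, N. (2000). Inference for imputation estimators. *Biometrika* **87** 113–124.

Rubin, D. B. (1987). *Multiple Imputation for Nonresponse in Surveys.* Wiley, New York.

Rubin, D. B. and Schenker, N. (1986). Multiple imputation for interval estimation from simple random samples with ignorable nonresponse. *J. Amer. Statist. Assoc.* **81** 366–374.

Schafer, J. L. (1997). *Analysis of Incomplete Multivariate Data.* Chapman and Hall, London.

Schenker, N. and Welsh, A. H. (1988). Asymptotic results for multiple imputation. *Ann. Statist.* **16** 1550–1566.

Soloff, J. A., Barber, R. F. and Willett, R. (2024). Bagging provides assumption-free stability. *J. Mach. Learn. Res.* **25**(131) 1–35.

Steele, J. M. (1986). An Efron–Stein inequality for nonsymmetric statistics. *Ann. Statist.* **14** 753–758.

Xie, X. and Meng, X.-L. (2017). Dissecting multiple imputation from a multi-phase inference perspective: What happens when God's, imputer's and analyst's models are uncongenial? *Statist. Sinica* **27** 1485–1545.

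Yang, S. and Kim, J. K. (2016). A note on multiple imputation for method of moments estimation. *Biometrika* **103** 244–251.

Yu, S., D'Agostino McGowan, L. and Williamson, B. D. (2026). Robust variance estimation for multiple imputation using predictive mean matching or parametric imputation models. arXiv:2610.12215.
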